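# A SHARP MEMORY THRESHOLD FOR ESTIMATING INTRINSIC DIMENSION FROM ONE ERGODIC TEXT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Intrinsic dimension is often computed from the token embeddings of one text, although these embeddings are not independent samples. We determine when this can be done consistently. The text is a stationary ergodic process over a finite vocabulary, with no mixing assumption. The encoder has fading memory: tokens at distance at least $L$ move an embedding by at most $C2^{-c\psi(L)}$, where $\psi(L)\to\infty$ and $\psi(L)/L$ is nonincreasing. We prove that the dimension of an exact-dimensional embedding distribution can be estimated for all such texts and encoders if and only if $\sum_j\psi(T_j)/T_j=\infty$, where $T_j$ is a tower of $j$ twos. Thus $\psi(L)\asymp L/\log^*L$ suffices, while for $\psi(L)\asymp L/(\log^*L)^{s}$ with $s>1$ no estimator works. If the predictive information of the text is $O(L^\beta)$ with $0<\beta<1$, and $\psi(L)=L^\gamma$, the condition becomes $\gamma>\beta$. Both results are cases of one criterion. Whenever it holds, a minimum spanning tree estimator that trims the longest edges and maximizes over subsample sizes is strongly consistent. If local dimensions exist but vary, the edge band $[a,b]$ with $b<1$ recovers their $b$-quantile, provided this quantile is unique.

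## 1 INTRODUCTION

Persistent homology dimension (PHDim) reads a dimension from the growth of the minimum spanning tree (MST) of a point cloud. Applied to the contextual embeddings of a document, it has been used to separate human from generated writing (Tulchinskii et al., 2023). Anonymous (2027) refine it by keeping only a quantile band of MST edges. They prove that every fixed band recovers the dimension of independent samples from a regular density. They explicitly leave out fractals, mixtures of dimensions and dependent token sequences.

The last case is the one in which the method is used. Neighbouring embeddings are computed from overlapping contexts, and a document reuses its names and phrases over long distances. One text may therefore explore only a thin part of the embedding distribution. The ergodic theorem guarantees that each fixed resolution is eventually explored. Dimension, however, is a limit over resolutions, and the ergodic theorem does not say which of them can be trusted at a given length. It is not clear that any procedure can recover dimension from one text.

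We answer this question by comparing two rates: how quickly the encoder forgets distant tokens, and how much information the text shares with its own past. For each sufficiently regular pair of rates, an explicit series decides whether dimension can be estimated. The series samples the forgetting rate along a tower of exponentials. For unrestricted ergodic texts, this places the boundary just below exponential forgetting.

Trimmed MSTs attain the boundary after one modification. Asymptotically, dependence can lower the estimate at a given subsample size but cannot raise it. Lowering it costs mutual information, and these costs are summable along a tower of scales. Above the threshold the source cannot pay at every scale, so the maximum over sizes is correct. Below it, we build a source that does pay at every scale and defeats any given estimator.

Our contributions are:

1. **A necessary and sufficient condition for dimension estimation.** We characterize the classes of stationary ergodic sources and fading-memory encoders, defined by regular rates, on which dimension is estimable. The impossibility half covers estimators that know the encoder and read the tokens (Section 3).
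2. **An identification of the dimension profile.** Above the threshold, bands that exclude the longest edges recover quantiles of local dimension. If each token cell has an exact dimension, these are frequency-weighted quantiles of the cell dimensions (Section 4).
3. **A separation between one scale and many.** A subsample size prescribed in advance works for all ergodic sources only under exponential forgetting. Maximization over sizes works on a strictly larger class (Section 5).

## 2 Related Work

**MST dimension from independent samples.** MST growth rates identify dimension for Euclidean densities (Steele, 1988), manifolds (Costa & Hero, 2004) and Ahlfors regular measures (Schweinhart, 2020). Cutler & Dawson (1989) relate nearest-neighbour distances to local dimension. The band energy and the description of embeddings by token cells used here are due to Anonymous (2027).

**Dimension under dependence.** Recurrence rates are bounded above by local dimensions (Barreira & Saussol, 2001). The closest positive result to ours is that of Rousseau & Saussol (2010), who obtain equality for Lipschitz observations under superpolynomial decay of correlations. Recent work on nearest-neighbour radii (Gao et al., 2026) and the lower bound of Śpiewak (2026) for false nearest neighbours also use mixing. For exact symbol matches, ergodicity suffices. Return times recover entropy (Ornstein & Weiss, 1993), and Shields (1992) showed that Grassberger's match-length estimator fails in general but holds in trimmed form. Our comparison of a block with its past follows the spirit of these results and of Kontoyiannis (1998).

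**Limits of inference from ergodic data.** Marginal densities cannot be estimated for all ergodic processes (Adams & Nobel, 1998), and entropy is essentially the only estimable isomorphism invariant (Ornstein & Weiss, 2007). We use the diagonal strategy common to this literature. Here the counterexample must also respect a prescribed modulus of continuity and a prescribed information bound, up to the exact point where estimation becomes possible.

**Long memory in language.** Hilberg (1990) suggested that the information shared by adjacent passages grows as a power of their length; Chen et al. (2025) give recent measurements. We quantify it by predictive information (Bialek et al., 2001). Our hard sources combine the slowly changing random facts of Dębowski (2012) with a Toeplitz arrangement of positions (Jacobs & Keane, 1969).

## 3 Dimension estimation from a single text

### 3.1 Sources remember and encoders forget

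Logarithms have base two, and balls are closed. A *source* is a stationary ergodic process $(W_t)_{t\in\mathbb Z}$ over a finite vocabulary $A$. Write $W_s^t=(W_s,\dots,W_t)$, $h_s=H(W_0\mid W_{-s}^{-1})$ and $h=\lim_s h_s$. The predictive information is

$$\Pi(L)=I(W_1^L;W_{-\infty}^0)=\sum_{s=0}^{L-1}(h_s-h).$$

It is nondecreasing, concave and $o(L)$. A *budget* is a positive function $g$ on the positive integers such that $g(L)/L^\varepsilon$ is nondecreasing for some $\varepsilon\in(0,1)$. A source has budget $g$ if $\Pi(L)=O(g(L))$. Every source has budget $g(L)=L$, and $g(L)=L^\beta$ expresses Hilberg's law as an upper bound.

An *encoder* is a map $\varphi:A^{\mathbb Z}\to\mathbb R^D$. It produces embeddings $Y_t=\varphi((W_{t+i})_{i\in\mathbb Z})$ with a common law $\mu$. A *forgetting rate* is a positive function $\psi$ with $\psi(L)\to\infty$ and $\psi(L)/L$ nonincreasing. The encoder *forgets at rate* $\psi$ if, for some $c,C>0$ and all $L\ge1$,

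$$\|\varphi(w)-\varphi(w')\|\le r_L:=C2^{-c\psi(L)}\quad\text{whenever }w_i=w_i'\text{ for all }|i|<L.\tag{1}$$

For example, a recurrent encoder with bounded states and uniformly contracting updates forgets at rate $\psi(L)=L$. Let $\mathcal C(\psi,g)$ be the class of pairs consisting of a source with budget $g$ and an encoder that forgets at rate $\psi$. All constants may depend on the pair and are unknown.

The lower and upper local dimensions $\underline d(y)$ and $\overline d(y)$ are the lower and upper limits of $\log\mu(B(y,r))/\log r$ as $r\to0$. The law $\mu$ has *exact dimension* $d$ if both equal $d$ almost everywhere. For $0<b<1$, put

$$Q_-(b)=\inf\{x:\mu(\underline d\le x)\ge b\},\qquad Q_+(b)=\inf\{x:\mu(\overline d\le x)>b\}.$$

If local dimension exists almost everywhere, these agree for all but countably many $b$. Under exact dimension $d$, both equal $d$.

We call dimension *estimable* on a class if some sequence of measurable functions of $Y_1,\dots,Y_N$ converges in probability to $d$ for every pair in the class whose law $\mu$ has exact dimension $d$.

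### 3.2 Maximizing over subsample sizes

Fix $\alpha>0$ and $0\le a<b<1$. For $n$ points with MST edge lengths $\ell_{(1)}\le\dots\le\ell_{(n-1)}$, the band energy is

$$S=\sum_{i=\lfloor a(n-1)\rfloor+1}^{\lfloor b(n-1)\rfloor}\ell_{(i)}^\alpha .$$

Coincident points give edges of length zero. Let $\overline S_N(n)$ be the average of $S$ over all choices of $n$ distinct positions among $Y_1,\dots,Y_N$. Solving $\overline S_N(n)=n^{1-\alpha/d}$ for $d$ gives an estimate at each size, and we take the largest:

$$d_N(n)=\frac{\alpha\log n}{\log\big(n/\overline S_N(n)\big)},\qquad d_N^*=\max_{n_0(N)\le n\le N}d_N(n).\tag{2}$$

We set $d_N(n)=0$ if $\overline S_N(n)=0$, and $d_N(n)=\infty$ if $\overline S_N(n)\ge n$. The cutoff $n_0(N)$ is deterministic.

### 3.3 The estimability threshold

Let $T(x)=2^x$, write $T^i$ for its $i$-th iterate, and define

$$\Theta(L)=\sum_{i\ge0}\frac{\psi(T^i(L))}{T^i(L)}=\frac{\psi(L)}{L}+\frac{\psi(2^L)}{2^L}+\frac{\psi(2^{2^L})}{2^{2^L}}+\cdots\in(0,\infty].$$

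**Theorem 1 (Estimability threshold).** *Let $\psi$ be a forgetting rate and $g$ a budget. Dimension is estimable on $\mathcal C(\psi,g)$ if and only if*

$$\limsup_{L\to\infty}\frac{L\,\Theta(L)}{g(L)}=\infty.\tag{3}$$

*More precisely:*

*(i) Suppose (3) holds. There is a cutoff $n_0(N)\to\infty$, depending only on $\psi$ and $g$, such that for every pair in $\mathcal C(\psi,g)$, every $\alpha>0$ and all $0\le a<b<1$,*

$$Q_-(b)\le\liminf_{N\to\infty}d_N^*\le\limsup_{N\to\infty}d_N^*\le Q_+(b)\quad\text{almost surely.}$$

*(ii) Suppose (3) fails, and let $D\ge1$. There is an encoder on a four-token vocabulary, with values in $[0,1]^D$, that uses only current and past tokens, forgets at rate $\psi$, and has the following property. Let $\widehat d_N$ be any measurable functions of $(W_t,Y_t)_{1\le t\le N}$ that tend to $0$ in probability for every source with budget $g$ whose $\mu$ has exact dimension $0$. Then there is a source with budget $g$ for which $\mu$ is uniform on $[0,1]^D$, yet $\widehat d_N\to0$ in probability along a subsequence.*

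In (ii), the law $\mu$ satisfies the regularity assumptions of Anonymous (2027). The failure comes entirely from dependence.

The tower arises as follows. Examining resolution $r_L$ takes $2^{O(L)}$ tokens. Within such a stretch, an excess of close neighbours requires a block of length $2L$ to share at least order $\psi(L)$ bits with the preceding text. Per token, this information is controlled by the fall of $h_s$ between $s=\log L$ and a few exponentials above $L$. Along a tower these falls telescope. Appendices A and B turn this into a proof of (i), and Appendix C gives the matching construction.

Put $T_j=T^j(1)$ and $\log^*L=\min\{j:T_j\ge L\}$.

**Corollary 1 (Two thresholds).**

*(a) Over all sources, dimension is estimable for encoders with forgetting rate $\psi$ if and only if $\sum_j\psi(T_j)/T_j=\infty$. For $\psi(L)=L/(1+\log^*L)^s$ with $s\ge0$, this means $s\le1$.*

*(b) For $0<\beta<1$ and $0<\gamma\le1$, dimension is estimable on $\mathcal C(L^\gamma,L^\beta)$ if and only if $\gamma>\beta$.*

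*Proof.* (a) Take $g(L)=L$. The function $\Theta$ is nonincreasing, so it is bounded if $\Theta(1)<\infty$. If $\Theta(1)=\infty$, all its tails $\Theta(T_j)$ are infinite. In the example, $\psi(T_j)/T_j=(1+j)^{-s}$.

(b) If $\gamma=1$, then $\Theta=\infty$. Otherwise $T^i(L)\ge2^iL$ gives $L^\gamma\le L\Theta(L)\le L^\gamma/(1-2^{\gamma-1})$. □

## 4 Token cells and the limiting profile

When $Q_-(b)=Q_+(b)$, the limit in Theorem 1(i) depends only on the upper endpoint of the band, and is nondecreasing in it. It has a direct reading in terms of token cells. For a token type $w$ of positive frequency, let $\mu_w$ be the law of $Y_0$ given $W_0=w$.

**Corollary 2 (Cell dimensions).** *In the setting of Theorem 1(i), suppose each $\mu_w$ has exact dimension $d_w$. For all but finitely many $b\in(0,1)$, the estimator $d_N^*$ converges almost surely to the $b$-quantile of $d_{W_0}$. The cells need not be separated.*

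*Proof.* We have $\mu_w\ll\mu$. By differentiation of measures (Mattila, 1995, Chapter 2), $\mu_w(B(y,r))/\mu(B(y,r))$ has a finite positive limit at $\mu_w$-almost every $y$. So the local dimension of $\mu$ at $Y_0$ equals $d_{W_0}$ almost surely. This variable takes finitely many values, and Theorem 1(i) applies. □

Different bands can therefore have different asymptotic dimensions. For instance, take independent fair bits $W_t$ and

$$Y_t=\Big(\sum_{i\ge1}2^{-i}W_{t-2i},\ \ W_t\sum_{i\ge1}2^{-i}W_{t-2i+1}\Big).$$

The two cells are a segment and a square. The limit is $1$ for $b<1/2$ and $2$ for $b>1/2$. The arrangement of the cells relative to one another does not enter the limit in Corollary 2.

## 5 When is one subsample size enough?

The maximum in (2) lets the data choose a scale. We now ask when the scale can be chosen in advance.

**Theorem 2 (Prescribed sizes).** *Let $\psi$ be a forgetting rate, and let $n(N)\le N$ be deterministic with $n(N)\to\infty$.*

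*(i) Suppose the encoder forgets at rate $\psi$, that $\Pi(L)+\log L=o(\psi(L))$, and that $n(N)\le N^t$ for some $t<1$. Then, for every $\zeta>0$,*

$$\mathbb P\big(Q_-(b)-\zeta\le d_N(n(N))\le Q_+(b)+\zeta\big)\to1.$$

*(ii) Suppose $\psi(L)=o(L)$. There are a source and an encoder forgetting at rate $\psi$ such that $\mu$ is uniform on $[0,1]$, yet $d_N(n(N))\to0$ in probability along a subsequence.*

The proofs are in Appendices B.4 and C.5. The condition on $\Pi$ in (i) holds for every source when $\psi(L)=L$. It also holds on $\mathcal C(L^\gamma,L^\beta)$ when $\gamma>\beta$.

Part (i) also justifies log–log regression on a wide grid. Suppose $Q_-(b)=Q_+(b)=d>0$, and take $n_i=\lfloor N^{t_i}\rfloor$ for a fixed finite set of at least two exponents $t_i\in(0,1)$. Then $\log\overline S_N(n_i)=(1-\alpha/d)\log n_i+o_{\mathbb P}(\log N)$, so the fitted slope tends to $1-\alpha/d$ in probability.

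Over all sources, there are exactly three regimes:

| Forgetting rate | Prescribed size $\lfloor N^t\rfloor$, $0<t<1$ | Maximum over sizes | Some estimator |
|---|---|---|---|
| $\psi(L)\asymp L$ | consistent | consistent | consistent |
| $\psi(L)=o(L)$, $\sum_j\psi(T_j)/T_j=\infty$ | fails | consistent | consistent |
| $\sum_j\psi(T_j)/T_j<\infty$ | fails | fails | none exists |

## 6 Conclusion and Limitations

Condition (3) decides whether one stationary ergodic text suffices to estimate the dimension of its embeddings, for the classes of Section 3.1. Whenever any estimator succeeds on such a class, trimmed MST energies maximized over subsample sizes succeed as well.

The results are asymptotic and give no guarantee for a few hundred tokens. They use the exact average over subsamples, which experiments approximate by repetition. They also idealize context as unbounded: an encoder with a finite window takes finitely many values, so its limiting dimension is zero (cf. Schulte & Rügamer, 2026). The impossibility statements concern classes of encoders and do not show that a particular trained network is a hard case.

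Finally, bands with $b=1$, including classical PHDim, are excluded. Theorem 1(i) has no analogue for them even under exact dimension. If $Y_t=W_t$ are independent fair bits, such a band eventually gives $d_N(N)=\alpha$, although the dimension is zero.

# Appendix

## A BOUNDS ON BAND ENERGIES

For a cloud of $n$ points, let $\kappa(\rho)$ count the components of the graph joining points at distance at most $\rho$. By Kruskal's algorithm, exactly $n-\kappa(\rho)$ MST edges have length at most $\rho$. The other $\kappa(\rho)-1$ are longer. An encoder satisfying (1) is bounded, since the vocabulary is finite.

### A.1 No subsample size overestimates

**Lemma 1 (Uniform upper bound).** *For every source, every bounded measurable encoder and every cutoff $n_0(N)\to\infty$, almost surely $\limsup_N d_N^*\le Q_+(b)$.*

*Proof.* Fix $\delta>Q_+(b)$, so that $\mu(\overline d<\delta)>b$. For suitable $\rho_0,\eta>0$, the set

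$$G=\{y:\mu(B(y,\rho))\ge\rho^\delta\text{ for all }\rho\le\rho_0\}$$

has measure greater than $b+3\eta$. By the ergodic theorem, almost surely for all large $N$, at least $(b+3\eta)N$ of the embeddings lie in $G$. Fix such a realization and such an $N$.

Hoeffding's inequality, which also holds without replacement (Hoeffding, 1963, Section 6), bounds by $e^{-2\eta^2n}$ the probability that a sample proportion falls more than $\eta$ below the population proportion. So all but a fraction $e^{-2\eta^2n}$ of the $n$-subsamples contain at least $(b+2\eta)n$ points of $G$.

Consider such a subsample, with $n$ large enough that $\rho=(\eta n)^{-1/\delta}\le\rho_0$. At threshold $2\rho$, choose one point of $G$ from each component that has one. The balls of radius $\rho$ about these points are disjoint, so there are at most $\rho^{-\delta}=\eta n$ of them. Hence

$$\kappa(2\rho)\le\eta n+(1-b-2\eta)n\le(1-b)n,$$

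and every band edge has length at most $2\rho$. If $\Delta$ is the diameter of the encoder's range, then

$$\overline S_N(n)\le n(2\rho)^\alpha+n\Delta^\alpha e^{-2\eta^2n}=O(n^{1-\alpha/\delta}),$$

with a constant independent of $N$. Thus $d_N(n)\le\delta+o(1)$ uniformly over $n_0(N)\le n\le N$. Let $\delta\downarrow Q_+(b)$ along a sequence. □

### A.2 Sparse positions produce long edges

Fix integers $L\ge1$, $m\ge2$ and a radius $r>0$, and put $M=Lm$. Call position $t$ *sparse* if

$$\#\{s\in\mathbb Z:\ 2L\le t-s\le M,\ \|Y_s-Y_t\|\le2r\}<L.$$

Let $k_n$ be the number of edges in the band, so that $k_n/n\to b-a$.

**Lemma 2 (Deterministic lower bound).** *Let $N\ge M$, and let $f$ be the fraction of sparse positions in $\{1,\dots,N\}$. For $2\le n\le N$,*

$$\overline S_N(n)\ge k_nr^\alpha\Big(f-(1-b)-\frac{6n}{m}-\frac2n\Big).$$

*Proof.* Fix a ball of radius $r$ and an interval of at most $M$ consecutive positions. Consider the sparse positions of the interval whose embeddings lie in the ball, and let $t$ be the last one. At most $2L$ of them satisfy $t-s<2L$. Since $t$ is sparse, there are fewer than $L$ others. Splitting $\{1,\dots,N\}$ into such intervals shows that any ball of radius $r$ contains the embeddings of at most $3L\lceil N/M\rceil\le6N/m$ sparse positions.

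There are therefore at most $6N^2/m$ ordered pairs $(s,t)$ of distinct positions with $t$ sparse and $\|Y_s-Y_t\|\le r$. Each pair lies in a uniform $n$-subsample with probability at most $n^2/N^2$. The number $X$ of subsample points that are isolated at threshold $r$ thus has mean at least $fn-6n^2/m$.

At least $X-1$ MST edges are longer than $r$, and at most $(1-b)n+1$ ranks lie above the band. Put $x=X-(1-b)n-2\le n$. The band then contains at least $\max\{0,\min\{k_n,x\}\}\ge k_nx/n$ edges longer than $r$. Averaging over subsamples gives the claim. □

We use the following consequence. Fix $\eta>0$. If $N\ge M$, $f\ge1-b+2\eta$ and $4/\eta\le n\le\eta m/12$, then $\overline S_N(n)\ge\eta k_nr^\alpha$. Hence, as $n\to\infty$ and $r\to0$,

$$d_N(n)\ge\frac{\log n}{\log(1/r)+O(1)}.\tag{4}$$

## B RELIABLE SCALES AND PROOFS OF CONSISTENCY

### B.1 Excess neighbours cost information

Define $J(L,M)=I(W_1^{2L};W_{1-M}^0)$. It is nondecreasing in $M$ and at most $\Pi(2L)$.

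**Lemma 3 (Cost of crowding).** *Assume (1). Let $r\ge r_L$, $M=Lm$ and $0<p<1/m$. Then*

$$\mathbb P\big(0\text{ is not sparse and }\mu(B(Y_0,10r))\le p\big)\le\frac{J(L,M)+1}{\log(1/(mp))}.$$

*Proof.* Let $Z_t$ be the embedding of position $t$ after all tokens at distance at least $L$ from $t$ are replaced by a fixed token. Then $\|Z_t-Y_t\|\le r$. The point $Z_0$ is a function of $V=W_{-L+1}^{L-1}$. The points $Z_s$ with $-M\le s\le-2L$ are functions of $V'=W_{-M-L+1}^{-L}$. By stationarity, $I(V;V')\le J(L,M)$.

Let $\mathcal E$ be the event that $\mu(B(Z_0,9r))\le p$ and that $\|Z_s-Z_0\|\le4r$ for at least $L$ of these $s$. It depends only on $(V,V')$ and contains the event in the lemma.

For every fixed point $z$,

$$\mathbb P\big(Z_0\in B(z,4r),\ \mu(B(Z_0,9r))\le p\big)\le p.\tag{5}$$

Indeed, the event is empty unless some $z'\in B(z,4r)$ satisfies $\mu(B(z',9r))\le p$. In that case

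$$\mathbb P(Z_0\in B(z,4r))\le\mu(B(z,5r))\le\mu(B(z',9r))\le p.$$

Let $\mathbb P^\otimes$ be the product of the marginal laws of $V$ and $V'$. Condition on $V'$, apply (5) to each $Z_s$, and use Markov's inequality. This gives $\mathbb P^\otimes(\mathcal E)\le Mp/L=mp$.

The mutual information $I(V;V')$ is the relative entropy of the joint law with respect to $\mathbb P^\otimes$. Apply the data processing inequality to the indicator of $\mathcal E$. Since binary entropy is at most one,

$$I(V;V')\ge\mathbb P(\mathcal E)\log\frac1{mp}-1.\qquad\square$$

### B.2 Information telescopes along towers

**Lemma 4 (Tower inequality).** *For every source and every integer $L_0\ge1$, the scales $L_i=T^i(L_0)$ satisfy*

$$\sum_{i\ge0}\frac{J(L_i,L_{i+2})+1}{L_i}\le\frac{12\,\Pi(L_0)+2}{L_0}.$$

*Proof.* Put $e_s=h_s-h$, a nonnegative nonincreasing sequence, and $\pi_0=\Pi(L_0)/L_0$. Then $e_{L_0}\le\pi_0$, and $\Pi(L)\le\pi_0L$ for $L\ge L_0$. The chain rule gives

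$$J(L,M)=\sum_{s=0}^{2L-1}(e_s-e_{M+s}).$$

For $i=0$ we have $J(L_0,L_2)/L_0\le2\pi_0$. Since $L_{i+1}\ge2L_i$, we also have $L_{i+2}+2L_i\le L_{i+3}$. For $i\ge1$, separating the terms with $s<L_{i-1}$ therefore gives

$$\frac{J(L_i,L_{i+2})}{L_i}\le\frac{\Pi(L_{i-1})}{L_i}+2\big(e_{L_{i-1}}-e_{L_{i+3}}\big).$$

The first terms sum to at most $\pi_0\sum_{x\ge1}x2^{-x}=2\pi_0$. The second terms telescope to at most $8e_{L_0}\le8\pi_0$. Finally, $\sum_i1/L_i\le2/L_0$. □

### B.3 Proof of Theorem 1(i)

**The cutoff.** By (3), for each $k$ there are an integer $x_k\ge k$ and a finite initial segment $\Lambda_k$ of $(T^i(x_k))_{i\ge0}$ such that

$$\sum_{L\in\Lambda_k}\frac{\psi(L)}L\ge2^k\,\frac{g(x_k)}{x_k}.\tag{6}$$

For large $N$, let $k(N)$ be the largest $k$ with $T^2(\max\Lambda_k)\le N$. It is finite and tends to infinity. Set $n_0(N)=k(N)$. These choices depend only on $\psi$ and $g$. Lemma 1 gives the upper bound in the theorem.

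**A reliable scale in each segment.** Fix a pair in $\mathcal C(\psi,g)$. Compare (6) with Lemma 4 applied at $L_0=x_k$. A ratio of sums is at least the smallest ratio of corresponding terms, so some $L=L(k)\in\Lambda_k$ satisfies

$$\frac{J(L,T^2(L))+1}{\psi(L)}\le\frac{12\,\Pi(x_k)+2}{2^kg(x_k)}=O(2^{-k}).\tag{7}$$

In particular, $\psi(L(k))$ is at least a positive constant times $2^k$. The scale $L(k)$ depends on the law of the source, but not on its realization.

**The lower bound.** We may assume $Q_-(b)>0$. Fix $0<\delta<\delta'<Q_-(b)$, and choose $\eta>0$ with

$$\mu(\underline d>\delta')>1-b+3\eta.\tag{8}$$

At stage $k$, use the parameters

$$L=L(k),\qquad r=r_L,\qquad m=\lceil r^{-\delta}\rceil,\qquad p=r^{\delta'},\qquad n=\lfloor\eta m/12\rfloor.$$

Since $\psi(L)\le\psi(1)L$, we have $M=Lm\le2^{O(L)}\le T^2(L)$ for large $k$. Moreover, $\log(1/(mp))\sim(\delta'-\delta)c\,\psi(L)$. By (7), the probability in Lemma 3 is $O(2^{-k})$.

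If $\underline d(Y_0)>\delta'$, then $\mu(B(Y_0,10r))\le p$ at all large stages. By the Borel–Cantelli lemma, almost surely on this event, position $0$ is sparse at all large stages. By (8), there is then a deterministic $K$ with

$$\mathbb P(0\text{ is sparse at every stage }k\ge K)>1-b+2\eta.$$

Apply the ergodic theorem to this one event. Almost surely, for all large $N$, at least a fraction $1-b+2\eta$ of the positions $1,\dots,N$ are sparse at stage $k(N)$.

At that stage $n\le M\le N$. Also $\log n\sim\delta\log(1/r)$, which is at least a constant times $2^{k(N)}$, so $n\ge n_0(N)$ eventually. The size $n$ therefore appears in the maximum (2), and (4) gives $\liminf_Nd_N^*\ge\delta$. Let $\delta\uparrow Q_-(b)$ along a sequence. □

### B.4 Proof of Theorem 2(i)

Lemma 1 with cutoff $n(N)$ gives the upper bound. For the lower bound, assume $Q_-(b)>0$ and choose $\delta,\delta',\eta$ as in (8). With $n=n(N)$, put

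$$m=\lceil12n/\eta\rceil,\qquad r=m^{-1/\delta},\qquad p=r^{\delta'},$$

and let $L$ be the least integer with $r_L\le r$. Then $L\to\infty$, and $r_{L-1}>r$ gives $\psi(L-1)=O(\log n)$. By hypothesis,

$$\Pi(2L)\le4\Pi(L-1)=o(\log n),\qquad\log L=o(\log n).$$

Hence $M=Lm=n^{1+o(1)}\le N$ eventually. Since $\log(1/(mp))=(\delta'/\delta-1)\log m$, the probability in Lemma 3 tends to zero. By stationarity and Markov's inequality, the fraction of positions $t\le N$ that are not sparse but satisfy $\mu(B(Y_t,10r))\le p$ tends to zero in probability.

For small $\rho_0$, the set $\{y:\mu(B(y,10\rho))\le\rho^{\delta'}\text{ for all }\rho\le\rho_0\}$ has measure greater than $1-b+3\eta$. The ergodic theorem for this set now gives $f\ge1-b+2\eta$ with probability tending to one. On that event, (4) yields $d_N(n)\ge\delta-o(1)$. □

## C SOURCES THAT HIDE THEIR DIMENSION

### C.1 A clock and slowly changing levels

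Let $U$ be a uniform 2-adic integer, that is, one with independent fair binary digits. The map $U\mapsto U+1$ is ergodic. The *marker* at position $t$ is the parity of the 2-adic valuation of $U+t$. Almost surely this valuation is finite for all $t$.

**Lemma 5 (Reading the clock).** *If $q$ is a power of two, the markers at any $2q$ given consecutive positions determine $U\bmod q$.*

*Proof.* The case $q=1$ is trivial. Suppose $U\bmod2^e$ is known. A window of length $4\cdot2^e$ contains four known positions with $2^e\mid U+t$. Two have valuation $e$, one has valuation $e+1$, and one has larger valuation. So at least one has a marker different from $e\bmod2$. Any such position satisfies $2^{e+1}\mid U+t$, which determines $U\bmod2^{e+1}$. □

A *level* $j$ consists of powers of two $q_j\le p_j$, a residue class $R_j$ modulo $q_j$, and a flip probability $\lambda_j\in[0,1/2]$. The classes $R_j$ are disjoint. Position $t$ belongs to level $j$ if $U+t\in R_j$.

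Each level carries a bit process $(\xi^j_t)_{t\in\mathbb Z}$. Along each residue class of $t$ modulo $p_j$, it is a stationary symmetric Markov chain with fair marginals and

$$\mathbb P(\xi^j_t\ne\xi^j_{t-p_j})=\lambda_j.$$

All these chains and $U$ are independent. The *payload* at $t$ is $\xi^j_t$ if $t$ belongs to level $j$, and $0$ if it belongs to no level. The token $W_t\in\{0,1\}^2$ consists of the marker and the payload.

If all $\lambda_j>0$, each $\xi^j$ is mixing, and so is their independent product. The product of a mixing system with an ergodic one is ergodic. Hence $W$, a factor of such a product, is a source.

Define *digit* $(j,i)$ as the payload at the $i$-th most recent level-$j$ position $t\le0$. That position lies in $(-iq_j,0]$. By Lemma 5, the digit is a function of the last $\max\{i,2\}q_j$ tokens. We extend this function by $0$ to windows whose markers fit no clock. Conditioning on $U$ shows that the digits $(j,i)$ with $i\le p_j/q_j$ are independent fair bits, whatever the flip probabilities.

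### C.2 The encoder for Theorem 1(ii)

Assume (3) fails, so that $\Theta(L)=O(g(L)/L)$ for large $L$. Let $\varepsilon$ be the exponent in the definition of $g$. Replacing $\psi$ by $\max\{\psi(L),L^\varepsilon\}$ adds at most $O(L^{\varepsilon-1})=O(g(L)/L)$ to $\Theta$, and only strengthens (1). We may therefore assume $\psi(L)\ge L^\varepsilon$.

Put $\theta(L)=\psi(L)/L$ and

$$F(L)=2^{\lfloor L^{\varepsilon/2}\rfloor+1},\qquad\Phi(L)=\sum_{i\ge0}\theta(F^i(L)).$$

For large $L$ we have $F(L)\ge2L$ and $F(F(L))\ge2^L$. Thus $F^{2i+1}(L)\ge F^{2i}(L)\ge T^i(L)$. Since $\theta$ is nonincreasing, it follows for large $L$ that

$$\Phi(L)\le2\Theta(L)=O(g(L)/L),\qquad\Phi(L)-\Phi(F(L))=\theta(L).\tag{9}$$

The function $\Phi$ is nonincreasing. It tends to zero, because the values $\Phi(F^i(L))$ are tails of a convergent series. Choose $j_0\ge1$ such that (9) holds for $L\ge2^{j_0}$ and $\Phi(2^{j_0})\le1$.

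**Levels.** For $j\ge j_0$, let $\sigma_j=\Phi(2^j)-\Phi(2^{j+1})$. If $\sigma_j>0$, choose a dyadic interval inside $[\Phi(2^{j+1}),\Phi(2^j)]$ of length $1/q_j\ge\sigma_j/4$.

Reversing binary digits identifies dyadic subintervals of $[0,1]$ of length $1/q$ with residue classes modulo $q$. Two classes meet exactly when the interiors of their intervals meet. The chosen intervals therefore give disjoint classes $R_j$. Set $p_j=2^j$, and keep level $j$ only if $\sigma_j>0$ and $q_j\le p_j$.

**Digits.** For each retained level and each $1\le i\le p_j/q_j$, give digit $(j,i)$ the *delay*

$$\max\{iq_j,\ 2q_j,\ j^{2/\varepsilon}\}.$$

Let $\nu(L)$ be the number of digits with delay at most $L$. It is finite, and these digits are determined by the last $L$ tokens. We claim that

$$\nu(L)\ge\psi(L)/16\quad\text{for all large }L.\tag{10}$$

First let $L=2^l$ be large. Each $j$ with $l\le j\le L^{\varepsilon/2}$ contributes at least $L\sigma_j/4-2$ digits. If $\sigma_j=0$ or $q_j>L/2$, this bound is negative. Otherwise the level is retained and contributes $L/q_j\ge L\sigma_j/4$ digits. By (9), these $\sigma_j$ sum to $\theta(L)$. Hence

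$$\nu(L)\ge\psi(L)/4-2L^{\varepsilon/2}\ge\psi(L)/8.$$

For general $L$, take the power of two $L'$ with $L'\le L<2L'$ and use $\psi(L)\le2\psi(L')$. This proves (10).

List the digits by nondecreasing delay. Deal them cyclically to the $D$ coordinates, as successive binary digits of a point $\varphi\in[0,1]^D$. Sequences with the same last $L$ tokens have images within $\sqrt D\,2^{-\lfloor\nu(L)/D\rfloor}$ of each other. So $\varphi$ forgets at rate $\psi$.

This encoder uses only current and past tokens, and does not depend on the flip probabilities. For every choice of these probabilities, $\mu$ is uniform on $[0,1]^D$.

### C.3 Frozen sources and the information budget

Fix $k$, positive flip probabilities for the levels $j\le k$, and words $z^j\in\{0,1\}^{\mathbb Z/2^j\mathbb Z}$ for the levels $j>k$. The *frozen source* $\mathbb P_{k,z}$ keeps the processes $\xi^j$ for $j\le k$ and uses

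$$\xi^j_t=z^j\big((U+t)\bmod2^j\big)\qquad(j>k).$$

It is again a factor of the product of the clock with a mixing system, so it is stationary and ergodic.

**Lemma 6 (Frozen dimension).** *Under every $\mathbb P_{k,z}$, the law $\mu$ has exact dimension $0$.*

*Proof.* Suppose a large level $j$ occurs among the first $i$ listed digits. All digits of delay less than $j^{2/\varepsilon}$ come earlier. By (10) and $\psi(L)\ge L^\varepsilon$, there are at least a constant times $j^2$ of them. Thus the first $i$ digits involve only levels $j\le j(i)$, where $j(i)=O(\sqrt i)$.

The levels $j\le k$ supply a fixed finite number of digits. The remaining digits among the first $i$ are functions of $U\bmod2^{j(i)}$. So the first $i$ digits take at most $2^{O(\sqrt i)}$ values.

For any $s>0$, the values of probability below $2^{-si}$ have total probability at most $2^{O(\sqrt i)-si}$, which is summable in $i$. By the Borel–Cantelli lemma, almost surely

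$$\mu\big(B(Y_0,\sqrt D\,2^{-\lfloor i/D\rfloor})\big)\ge2^{-si}\quad\text{for all large }i.$$

Hence $\overline d(Y_0)\le sD$ almost surely. Let $s\downarrow0$. □

**Lemma 7 (Budget).** *Every frozen source has budget $g$. So does every source built from the levels of Appendix C.2 with all $\lambda_j>0$.*

*Proof.* Let $L=2^l$ with $l\ge j_0$. Let $\Gamma$ record the following data:

1. The residue $U\bmod L$, and the marker at the unique $t\in[1,L]$ with $L\mid U+t$. These determine all markers in $[1,L]$ and the positions of all levels $j<l$.
2. For each level $j<l$, the payloads at its positions in $[1,2^j]$. There are $2^j/q_j\le2^j\Phi(2^j)$ of them.
3. The payloads at those $t\in[1,L]$ for which the class of $U+t$ modulo $L$ meets some $R_j$ with $j\ge l$.

The intervals of all levels $j\ge l$ lie in $[0,\Phi(L)]$, so item 3 concerns at most $L\Phi(L)+1$ positions. None of them belongs to a level $j<l$: for such a level $q_j\mid L$, so the whole class modulo $L$ would lie in $R_j$ and meet no other level.

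The positions in items 2 and 3 are determined by item 1. Counting bits, and using (9) together with $g(2^j)\le2^{-\varepsilon(l-j)}g(L)$, we obtain

$$H(\Gamma)\le l+2+\sum_{j=j_0}^{l}2^j\Phi(2^j)=O(g(L)).$$

Let $\Xi$ collect the flips $\xi^j_t\oplus\xi^j_{t-2^j}$ over all levels $j$ and all $t>2^j$. They vanish at frozen levels. The family $\Xi$ is independent of the collection consisting of $U$ and all $\xi^j_t$ with $t\le2^j$. That collection determines both $\Gamma$ and $W_{-\infty}^0$. Moreover, $W_1^L$ is a function of $(\Gamma,\Xi)$. Therefore

$$\Pi(L)\le I(\Gamma,\Xi;W_{-\infty}^0)=I(\Gamma;W_{-\infty}^0)\le H(\Gamma)=O(g(L)).$$

The bound extends to all $L$, because $\Pi$ and $g$ are nondecreasing and $\Pi(2L)\le2\Pi(L)$. □

### C.4 Proof of Theorem 1(ii)

Use the encoder of Appendix C.2, and let $\widehat d_N$ be as in the theorem. We choose flip probabilities and text lengths alternately, starting from $N_{j_0-1}=1$.

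At step $k\ge j_0$, set $\lambda_k=2^{-k}/N_{k-1}$. This value is unused if level $k$ was discarded. The frozen sources $\mathbb P_{k,z}$ are now defined. By Lemmas 6 and 7, $\widehat d_N\to0$ in probability under each of them.

Let $\mathbb P_k$ be their average over independent uniform words $z^j$. This is exactly the construction of Appendix C.1 with the chosen $\lambda_j$ for $j\le k$ and with $\lambda_j=0$ for $j>k$. By bounded convergence, we can choose $N_k>N_{k-1}$ such that

$$\mathbb P_k\big(|\widehat d_{N_k}|>1/k\big)\le1/k.$$

Let $\mathbb P$ use all the chosen positive flip probabilities. It is a source, it has budget $g$ by Lemma 7, and its law $\mu$ is uniform on $[0,1]^D$.

To couple $\mathbb P$ with $\mathbb P_k$, replace each $\xi^j$ with $j>k$ by the periodic extension of its values on $(-2^j,0]$. The observations $(W_t,Y_t)_{1\le t\le N_k}$ use $\xi^j$ only on $(-2^j,N_k]$. They are therefore unchanged unless some level $j>k$ flips at a time in $[1,N_k]$. This has probability at most $\sum_{j>k}N_k\lambda_j\le2^{-k}$. Consequently,

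$$\mathbb P\big(|\widehat d_{N_k}|>1/k\big)\le1/k+2^{-k}\longrightarrow0.$$

This proves (ii). In particular, no estimator is consistent in both dimension $0$ and dimension $D$, which together with (i) gives the equivalence in Theorem 1. □

### C.5 Proof of Theorem 2(ii)

Use Appendix C.1 with levels $j\ge1$, where $q_j=2^j$ and $R_j$ is the class of $2^{j-1}$ modulo $2^j$. Take $p_1=2$ and $\lambda_1=1/2$. Then all digits $(1,i)$, $i\ge1$, are independent fair bits.

Set $v_1=2$. For $j\ge2$, we choose an increasing sequence $N_j$ and write $n_j=n(N_j)$. Put $u_j=\lfloor\frac12\log n_j\rfloor$, and let $v_j$ be the least power of two that is at least $j\log n_j$. Since $n(N)\to\infty$ and $\psi(L)=o(L)$, we can take $N_j$ so large that

$$u_j>v_{j-1},\qquad2^jv_j\le n_j^{1/4},\qquad\psi(L)\le2^{-j}L\ \text{ for all }L\ge u_j.$$

Set $p_j=2^jv_j$ and $\lambda_j=2^{-j}/N_j$. Let the $i$-th binary digit of $\varphi\in[0,1]$ be digit $(j,i)$ if $u_j<i\le v_j$ for some $j\ge2$, and digit $(1,i)$ otherwise. These digits are independent and fair, so $\mu$ is uniform.

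Let $L$ be large and $i\le\psi(L)\le L/2$. If the $i$-th digit comes from level $1$, it is determined by the last $2\max\{i,2\}\le L$ tokens. If it comes from a level $j\ge2$, then $L\ge i>u_j$, and it is determined by the last $2^ji\le2^j\psi(L)\le L$ tokens. Thus $\varphi$ forgets at rate $\psi$.

With probability at least $1-2^{-j}$, the process $\xi^j$ has no flip in $[1,N_j]$. On this event, the level-$j$ digits of $Y_t$ for $1\le t\le N_j$ depend only on $t\bmod p_j$. The first $v_j$ digits of these embeddings then take at most $2^{u_j}p_j\le n_j^{3/4}$ values.

Every $n_j$-subsample therefore has $\kappa(2^{-v_j})\le n_j^{3/4}$, which is at most $(1-b)n_j$ for large $j$. All its band edges then have length at most $2^{-v_j}$. Hence $\overline S_{N_j}(n_j)\le n_j2^{-\alpha v_j}$, and

$$d_{N_j}(n_j)\le\frac{\log n_j}{v_j}\le\frac1j.\qquad\square$$
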